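\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}(\mathbf{B})}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\begin{document}

\begin{center}
{\bf ON THE CENTRAL LIMIT THEOREM AND ITS CONVERSE FOR FUNCTIONAL AUTOREGRESSIVE PROCESSES WITH RANDOM COEFFICIENTS AND NEGATIVE LYAPUNOV EXPONENT}
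\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent\textbf{Abstract.}
We study the stationary solution of $X_n=\rho_nX_{n-1}+\varepsilon_n$ in a separable Banach space. The pairs $(\rho_n,\varepsilon_n)$ are i.i.d.\ with logarithmic moments, and the top Lyapunov exponent is negative. In every such space, the central limit theorem with normalization $\sqrt n$ implies the invariance principle. It also implies that $X_0$ is pregaussian and that $t^2\PP(\|X_0\|>t)\to0$. These two conditions are sufficient if the space satisfies Rosenthal's inequality with an exponent larger than 2, as Hilbert spaces, spaces of cotype 2 and all $L^p$, $1\le p<\infty$, do. In these spaces the process therefore satisfies the central limit theorem if and only if independent copies of $X_0$ do. In spaces of type 2, the condition $\E\|X_0\|^2<\infty$ is sufficient. An example shows that the logarithmic moment of $\|\rho_0\|$ cannot be weakened in the sufficiency results.\par}

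\section{Introduction}

Curves recorded one after another in time are usually dependent, and the basic model for this dependence is the functional autoregression. Its theory for a deterministic operator is set out by Bosq \cite{Bosq}. A stable process of this kind inherits the central limit theorem (CLT) from its innovations in any separable Banach space; see also Ra\v{c}kauskas and Suquet \cite{RS}.

Random operators allow the dynamics to change from one period to the next. Boukhiar and Mourid \cite{BM} obtained limit theorems for this model in Hilbert space when $\sup_n\|\rho_n\|<1$. Sharipov \cite[Theorem 3.11]{Sh} proved the CLT in 2-smooth Banach spaces. He assumes that $\E\|\rho_0\|^2<1$ and that the innovations are centred, square integrable and independent of the operators. His theorem is our starting point.

Several general results also apply to the model. For iterated Lipschitz maps, Benda \cite{Be} and Hennion and Herv\'e \cite{HH} prove the CLT under contraction in the mean and power moments of the Lipschitz constants. For square integrable stationary sequences, Cuny \cite{Cu} proves the invariance principle under a Maxwell--Woodroofe condition in spaces that are 2-smooth or of cotype 2. Bigot \cite{Bi} treats the Dedecker--Rio condition in 2-smooth spaces with a basis. Heinrichs and Rodr\'iguez \cite{HR} allow any space with a basis, under moments of order larger than 2, summable dependence coefficients and an entropy bound. All these conditions are sufficient ones. Necessary conditions for real functionals of ergodic Markov chains, expressed through the Poisson equation, are given by Brown, Rosenthal and Zhou \cite{BRZ}. In finite dimension, other normalizations and limits are known under Kesten type hypotheses \cite{GL,MM}.

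Our purpose is to decide when the CLT holds, assuming only the standard conditions for the existence of the stationary solution \cite{Br,BP}: logarithmic moments and a negative Lyapunov exponent. The operator and the innovation at a given time may be dependent. We improve the CLT of \cite{Sh} in three respects. First, we replace 2-smoothness by type 2, and $\E\|\rho_0\|^2<1$ by $\E\|X_0\|^2<\infty$. Second, we show in every separable Banach space that the two classical necessary conditions of the i.i.d.\ CLT remain necessary. Third, we show that they are sufficient in spaces satisfying Rosenthal's inequality, so that there the criterion is exact. In $L^p$, $p>2$, it covers processes with $\E\|X_0\|^2=\infty$. We do not know of an earlier criterion under these assumptions, even in Hilbert space.

The proof in \cite{Sh} uses Gordin's martingale-coboundary decomposition \cite{Go}, built from the operator $\E\rho_0$. Under our assumptions this operator need not exist. We therefore cut the past into independent blocks at the ladder epochs of a random walk, and apply Gordin's method to the blocks. The use of ladder epochs for iterated random maps goes back to Alsmeyer and Fuh \cite{AF}. Our walk makes downward steps of size one only. By the classical coding of trees by walks \cite{LG}, each block is then a subcritical Galton--Watson tree, and this lets us control block sums although the block length may have only one moment. For the converse we resample the driving variables, as in Wu \cite{Wu}, and use a lemma on left ideals to exclude cancellation in the partial sums.

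Section 2 collects definitions and known facts. The decomposition and the main results are stated in Section 3. Section 4 contains the proofs and two examples.

\section{Notations and definitions}

Throughout, $\B$ is a real separable Banach space, $\B^*$ is its dual and $\cL$ is the algebra of bounded operators on $\B$. A random operator is an $\cL$-valued map $\rho$ such that $\rho x$ is a random variable for every $x\in\B$. Expectations of random operators are taken pointwise. The letter $C$ denotes constants that may change from line to line.

\begin{definition}
A Banach-valued random coefficient autoregressive process of order 1, or BRCA(1) process, is a strictly stationary solution of
\begin{equation}\label{rec}
X_n=\rho_nX_{n-1}+\varepsilon_n,\qquad n\in\mathbb Z,
\end{equation}
where the $\rho_n$ are random operators and the $\varepsilon_n$ are $\B$-valued random variables.
\end{definition}

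We write $\zeta_n=(\rho_n,\varepsilon_n)$, $S_n=X_1+\dots+X_n$, and $\Pi_{s,n}=\rho_n\cdots\rho_{s+1}$ for $s<n$, with $\Pi_{s,s}=I$.

\begin{definition}
A stationary sequence $(X_n)$ satisfies the CLT if, for some $\mu\in\B$, the variables $(S_n-n\mu)/\sqrt n$ converge in law in $\B$ to a centred Gaussian vector $\gamma$, which may be degenerate. It satisfies the invariance principle if, moreover, the polygonal lines through the points $(k/n,(S_k-k\mu)/\sqrt n)$ converge in law in $C([0,1];\B)$ to the Brownian motion whose value at time 1 has the law of $\gamma$.
\end{definition}

\begin{definition}
A random vector $Z$ is pregaussian, written $Z\in\cP$, if there is a centred Gaussian vector $\gamma_Z$ in $\B$ with $\E f(Z)^2=\E f(\gamma_Z)^2$ for all $f\in\B^*$. We do not require $Z$ to be centred, and we put $g(Z)=(\E\|\gamma_Z\|^2)^{1/2}$.

For a vector or scalar variable $Z$, we write $Z\in\cT$ if $t^2\PP(\|Z\|>t)\to0$ as $t\to\infty$, and we put $[Z]=\sup_{t>0}t^2\PP(\|Z\|>t)$.
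\end{definition}

The number $g(Z)$ is the $\gamma$-radonifying norm of the operator $h\mapsto\E(hZ)$ on $L^2(\PP)$. We use the following standard properties; see \cite[Chapter 9]{HNVW}.

\begin{itemize}
\item[(P1)] If $\gamma$ is centred Gaussian and $\E f(Z)^2\le\E f(\gamma)^2$ for all $f\in\B^*$, then $Z\in\cP$ and $g(Z)^2\le\E\|\gamma\|^2$. In particular, $\cP$ is stable under multiplication by indicators and, for integrable variables, under conditional expectation.
\item[(P2)] $\cP$ is a vector space containing the constants, $g$ is a norm on it, and $g(QZ)\le\|Q\|g(Z)$ for $Q\in\cL$. If $\sum Z_l$ converges a.s.\ and $\sum g(Z_l)<\infty$, then $\sum Z_l\in\cP$.
\item[(P3)] If $\B$ contains no isomorphic copy of $c_0$, $Z_d\to Z$ a.s.\ and $\sup_dg(Z_d)<\infty$, then $Z\in\cP$. This is the $\gamma$-Fatou lemma combined with the theorem of Hoffmann-J{\o}rgensen and Kwapie\'n.
\end{itemize}

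The class $\cT$ is a vector space of integrable variables. For $0<\theta<1$,
\begin{equation}\label{geo}
Z_l\in\cT\ \text{ and }\ [Z_l]\le C\theta^l\ \text{ for all } l\ge0
\quad\Longrightarrow\quad \sum_l\|Z_l\|\in\cT .
\end{equation}
To see this, bound $\PP(\sum_l\|Z_l\|>t)$ by $\sum_l\PP(\|Z_l\|>(1-\theta^{1/4})\theta^{l/4}t)$, multiply by $t^2$ and use dominated convergence.

\begin{definition}
The space $\B$ is of type 2 if $\E\|\sum Z_i\|^2\le C\sum\E\|Z_i\|^2$ for all finite families of independent centred square integrable vectors. It is a Rosenthal space if there are $q>2$ and $C$ such that
\begin{equation}\label{ros}
\E\Big\|\sum Z_i\Big\|^q\le C\Big(\sum\E\|Z_i\|^q+g\Big(\sum Z_i\Big)^q\Big)
\end{equation}
for all finite families of independent centred pregaussian vectors.
\end{definition}

The following facts can be found in \cite[Chapter 10]{LT}. The space $\B$ is of type 2 if and only if every square integrable i.i.d.\ sequence in $\B$ satisfies the CLT (Hoffmann-J{\o}rgensen and Pisier). Spaces of cotype 2 and the spaces $L^p$, $1\le p<\infty$, are Rosenthal spaces. For i.i.d.\ copies of $Z$ to satisfy the CLT, the condition $Z\in\cP\cap\cT$ is always necessary, and it is sufficient in Rosenthal spaces; see also Ledoux \cite{Le}.

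\section{Main results}

The following conditions are assumed in all statements about $(X_n)$, except in Example \ref{ex1}(ii).
\begin{itemize}
\item[(C1)] The pairs $\zeta_n=(\rho_n,\varepsilon_n)$, $n\in\mathbb Z$, are i.i.d.
\item[(C2)] $\E\log^+\|\rho_0\|<\infty$ and $\E\log^+\|\varepsilon_0\|<\infty$.
\item[(C3)] $\limsup_{n}n^{-1}\log\|\Pi_{-n,0}\|<0$ a.s.
\end{itemize}
By Kingman's subadditive theorem, both $n^{-1}\log\|\Pi_{-n,0}\|$ and $n^{-1}\log\|\Pi_{0,n}\|$ converge a.s.\ to the Lyapunov exponent $\lambda=\inf_nn^{-1}\E\log\|\Pi_{0,n}\|$. Thus (C3) says that $-\infty\le\lambda<0$, and
\[
\Lambda_s:=\sum_{n\ge s}\|\Pi_{s,n}\|<\infty\quad\text{a.s.}
\]
As in \cite{Br,BP}, the series $X_n=\sum_{s\le n}\Pi_{s,n}\varepsilon_s$ converges a.s.\ and gives the unique stationary solution of \eqref{rec}. This solution is ergodic. For $\mu\in\B$, the process $X_n-\mu$ solves \eqref{rec} with innovations $\varepsilon_n+\rho_n\mu-\mu$, for which (C1)--(C3) again hold. So we may always subtract a constant.

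We now describe the decomposition on which the proofs rest. For an integer $m\ge1$, divide the past into the \emph{cells} $\cC_k=\{-km+1,\dots,-(k-1)m\}$, $k\ge1$.

\begin{lemma}\label{cells}
There are $m\ge1$, $b>1$, $K<\infty$ and nonnegative integer variables $\nu_k$, each the same function of $(\zeta_n)_{n\in\cC_k}$, such that $\kappa:=\E\nu_1<1$ and
\begin{equation}\label{nu}
\|\Pi_{-km,-(k-1)m}\|\le\tfrac12\,b^{\nu_k-1},\qquad
\Big\|\sum_{n\in\cC_k}\Pi_{-km,n}\Big\|\le Kb^{\nu_k-1}.
\end{equation}
\end{lemma}

Let $\tau_j$, $j\ge0$, be the first $k\ge0$ with $\sum_{i\le k}(\nu_i-1)=-j$, and put $t_j=-m\tau_j$. This walk has negative drift and its steps are at least $-1$. Hence $a:=m\E\tau_1=m/(1-\kappa)$ is finite. The $j$th \emph{block} is the finite string $\beta_j=(\zeta_{t_{j-1}},\zeta_{t_{j-1}-1},\dots,\zeta_{t_j+1})$. By the strong Markov property the blocks are i.i.d. The variable $V_j=X_{t_j}$ is the same function of $(\beta_{j+1},\beta_{j+2},\dots)$ as $V_0=X_0$ is of $(\beta_1,\beta_2,\dots)$. In particular, $V_j$ has the law of $X_0$ and is independent of $\beta_1,\dots,\beta_j$. Iterating \eqref{rec} gives
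\begin{equation}\label{block}
V_{j-1}=Y_j+A_jV_j,\qquad \Sigma_j:=\sum_{t_j<n\le t_{j-1}}X_n=W_j+U_jV_j .
\end{equation}
Here $A_j=\Pi_{t_j,t_{j-1}}$, $U_j=\sum_{t_j<n\le t_{j-1}}\Pi_{t_j,n}$, and $(A_j,U_j,Y_j,W_j)$ is a function of $\beta_j$.

\begin{lemma}\label{bounds}
We have $\|A_1\|\le1/2$, and $\|\sum_{n\in\cC}\Pi_{t_1,n}\|\le2K$ for every union $\cC$ of cells of the first block. In particular $\|U_1\|\le2K$. If $X_0$ is integrable and centred, then so is $\Sigma_1$.
\end{lemma}

The blocks have a branching structure. Apply the same construction to the cells $\cC_2,\cC_3,\dots$, and mark the resulting objects with a hat. They are independent of $\nu:=\nu_1$, and $\tau_1=1+\hat\tau_\nu$. So $\beta_1$ consists of the first cell followed by $\hat\beta_1,\dots,\hat\beta_\nu$. With $H=X_{1-m}+\dots+X_0$, we get
\begin{equation}\label{tree}
\Sigma_1=H+\sum_{i=1}^{\nu}\hat\Sigma_i,\qquad \hat V_0=X_{-m},\qquad \hat V_\nu=V_1 .
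\end{equation}

Suppose now that $X_0$ is integrable and centred. We call a sequence $(\Phi_j)_{j\ge1}$ \emph{affine} if it is integrable, centred and of the form
\[
\Phi_j=w(\beta_j)+u(\beta_j)V_j,
\]
where $w$ is $\B$-valued, $u$ is $\cL$-valued and $\|u\|_\infty:=\operatorname{ess\,sup}\|u(\beta_1)\|<\infty$. Then $\E w(\beta_1)=0$ and $\E Y_1=0$. Put
\[
G=\E u(\beta_1)\,(I-\E A_1)^{-1},\qquad D_j=\Phi_j+G(V_{j-1}-V_j),\qquad M_k=D_1+\dots+D_k .
\]
We have $\|G\|\le2\|u\|_\infty$, and \eqref{block} gives $\E(D_j\mid\beta_{j+1},\beta_{j+2},\dots)=0$. Thus the $D_j$, read in decreasing order of $j$, are stationary ergodic martingale differences, and
\begin{equation}\label{cob}
\Phi_1+\dots+\Phi_k=M_k-G(V_0-V_k).
\end{equation}

\begin{lemma}\label{time}
Let $X_0$ be integrable and centred, and let $M_k$ correspond to $\Phi_j=\Sigma_j$. Let $|\cdot|$ be a continuous seminorm on $\B$ with $\E|M_k|\le C\sqrt k$ for all $k$. Then
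\[
n^{-1/2}\Big|\sum_{-n<i\le0}X_i-M_{\lfloor n/a\rfloor}\Big|\to0\quad\text{in probability.}
\]
\end{lemma}

Our first theorem is the converse. It needs no assumption on the geometry of $\B$.

\begin{theorem}\label{nec}
Let $\B$ be any separable Banach space and assume (C1)--(C3). If $(X_n)$ satisfies the CLT with centring $n\mu$, then
\[
X_0\ \text{is pregaussian},\qquad \lim_{t\to\infty}t^2\PP(\|X_0\|>t)=0,\qquad \mu=\E X_0,
\]
and $(X_n)$ satisfies the invariance principle.
\end{theorem}

The next theorem gives sufficient conditions.

\begin{theorem}\label{suf}
Assume (C1)--(C3) and one of the following:
\begin{itemize}
\item[(a)] $\B$ is of type 2 and $\E\|X_0\|^2<\infty$;
\item[(b)] $\B$ is a Rosenthal space, $X_0$ is pregaussian and $t^2\PP(\|X_0\|>t)\to0$.
\end{itemize}
Then $(X_n)$ satisfies the CLT and the invariance principle, with $\mu=\E X_0$.
\end{theorem}

\begin{corollary}\label{iff}
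Assume (C1)--(C3). In a Rosenthal space, $(X_n)$ satisfies the CLT if and only if i.i.d.\ copies of $X_0$ do. In particular:
\begin{itemize}
\item[(i)] In a Hilbert space, the CLT holds if and only if $\E\|X_0\|^2<\infty$. If $\varepsilon_0$ is centred, square integrable and independent of $\rho_0$, this is equivalent to $\sum_{j\ge1}\E\|\rho_j\cdots\rho_1\varepsilon_0\|^2<\infty$.
\item[(ii)] In $L^p[0,1]$, $1\le p\le2$, the CLT holds if and only if $\int_0^1(\E X_0(s)^2)^{p/2}ds<\infty$.
\item[(iii)] In $L^p[0,1]$, $2<p<\infty$, the CLT holds if and only if this integral is finite and $t^2\PP(\|X_0\|>t)\to0$.
\end{itemize}
\end{corollary}

\begin{remark}
1) The hypotheses of \cite[Theorem 3.11]{Sh} give (C1)--(C3) by Jensen's inequality and $\E\|X_0\|^2<\infty$ by Minkowski's inequality. Every 2-smooth space is of type 2, so that theorem is contained in Theorem \ref{suf}(a). There are nonreflexive spaces of type 2 \cite{Ja}, and these are not 2-smooth. The choice $\rho_n=0$ shows that (a) extends to no larger class of spaces.

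2) The proof shows that $\E f(\gamma)^2=a^{-1}\E f(D_1)^2$, where $D_1$ corresponds to $\Phi_j=\Sigma_j$. Suppose in addition that $\E\|\rho_0\|<\infty$ and $\mu=0$, and put $\bar\rho=\E\rho_0$. The variables $X_n-\bar\rho X_{n-1}$ are martingale differences with partial sums $(I-\bar\rho)S_n+\bar\rho(X_n-X_0)$. Hence, when $I-\bar\rho$ is invertible, $\gamma$ has the covariance of $(I-\bar\rho)^{-1}(X_1-\bar\rho X_0)$, in agreement with \cite{Sh}.

3) Example \ref{ex1} shows that Theorem \ref{suf} applies when no product of the operators has a power moment. It also shows that the theorem fails under any weaker moment condition on $\log^+\|\rho_0\|$. Example \ref{ex2} shows that in Corollary \ref{iff} one cannot replace $X_0$ by $\varepsilon_0$.

4) Outside Rosenthal spaces we do not claim a necessary and sufficient condition. The two conditions of Theorem \ref{nec} are in general not sufficient, even for i.i.d.\ sequences \cite[Chapter 10]{LT}.
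\end{remark}

\section{Proofs}

\pf{Lemma \ref{cells}}
Fix $0<c<-\lambda$ and put $b=e^{cm}$. Let $\nu'$ be the least nonnegative integer for which the first inequality in \eqref{nu} holds with $k=1$. By (C3), $\PP(\nu'=0)\to1$ as $m\to\infty$. Moreover,
\[
\nu'\le2+\frac1{cm}\Big(\log2+\sum_{n\in\cC_1}\log^+\|\rho_n\|\Big),
\]
and the right side is uniformly integrable in $m$ by (C2). So we can fix $m$ with $\E\nu'<1/2$. Let $\nu''$ be the least nonnegative integer for which the second inequality holds. It is integrable by (C2) and decreases to 0 as $K\to\infty$. Fix $K$ with $\E\nu''<1/2$, and take $\nu_1=\max(\nu',\nu'')$. \qed

\pf{Lemma \ref{bounds}}
For $1\le k\le\tau_1$ the walk is nonnegative at time $k-1$, so $\sum_{i=k}^{\tau_1}(\nu_i-1)\le-1$. By \eqref{nu},
\[
\Big\|\sum_{n\in\cC_k}\Pi_{t_1,n}\Big\|\le Kb^{\nu_k-1}\prod_{i=k+1}^{\tau_1}\tfrac12\,b^{\nu_i-1}\le K2^{k-\tau_1}.
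\]
Summing over any set of such $k$ gives at most $2K$. In the same way $\|A_1\|\le2^{-\tau_1}$.

Finally, $\Sigma_1=\sum_k\one_{\{\tau_1\ge k\}}\sum_{n\in\cC_k}X_n$. The indicator depends on the cells with index less than $k$, and the inner sum depends on the remaining cells. Hence $\E\|\Sigma_1\|\le a\E\|X_0\|$ and $\E\Sigma_1=0$. \qed

\pf{Lemma \ref{time}}
Let $k_n=\max\{k:m\tau_k\le n\}$ and $r_n=n-m\tau_{k_n}$. We have
\[
\PP(r_n=l)=\sum_k\PP(m\tau_k=n-l)\,\PP(m\tau_1>l)\le\PP(m\tau_1>l).
\]
The last bound is summable in $l$, so $(r_n)$ is tight. By \eqref{cob} and stationarity,
\[
\Big\|\sum_{-n<i\le0}X_i-M_{k_n}\Big\|\le(1+\|G\|)\Big(\|X_0\|+\sum_{i=0}^{r_n}\|X_{i-n}\|\Big)=O_{\PP}(1).
\]
Also $k_n/n\to1/a$ a.s. For small $\delta>0$ put $k_\pm=\lfloor n/a\pm\delta n\rfloor$. As $k$ decreases, $M_{k_+}-M_k$ is a martingale. By Doob's inequality, for $s>0$,
\[
\limsup_n\PP\Big(\max_{k_-\le k\le k_+}|M_{k_+}-M_k|>s\sqrt n\Big)\le C\sqrt\delta/s .
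\]
Letting $\delta\to0$, we get $|M_{k_n}-M_{\lfloor n/a\rfloor}|=o_{\PP}(\sqrt n)$. \qed

\medskip
For the converse we must show that a perturbation of the state remains visible in the later partial sums. This is the purpose of the next two lemmas.

\begin{lemma}\label{ideal}
Let $T,B_0,B_1,\ldots\in\cL$, with $B_0=I$ and $\sum_j\|B_j\|<\infty$. Put $Q_j=\sum_{i<j}B_i+TB_j$ for $j\ge0$. Then $I=\sum_{j=0}^JL_jQ_j$ for some $J$ and some $L_0,\dots,L_J\in\cL$.
\end{lemma}

\pf{Lemma \ref{ideal}}
Let $\mathcal J$ be the norm closure of the left ideal generated by the $Q_j$. Put $F(z)=\sum_jz^jB_j$ for $-1<z<1$. The $Q_j$ are uniformly bounded, and
\[
\big(zI+(1-z)T\big)F(z)=(1-z)\sum_jz^jQ_j\in\mathcal J .
\]
For $z$ near 1 the first factor on the left is invertible, so $F(z)\in\mathcal J$. The image of $F$ in the Banach space $\cL/\mathcal J$ is thus a power series that vanishes on an interval. It vanishes identically, and so $I=F(0)\in\mathcal J$. The left ideal itself then contains an operator at distance less than 1 from $I$. That operator is invertible, so the ideal contains $I$. \qed

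\begin{lemma}\label{visible}
Let $R_n=\sum_{j=0}^n\Pi_{0,j}$. There are $c>0$ and $n_0$ such that $\PP(\|R_nx\|\ge c\|x\|)\ge c$ for all $x\in\B$ and $n\ge n_0$.
\end{lemma}

\pf{Lemma \ref{visible}}
Since $\Lambda_0<\infty$, the operators $R_n$ converge a.s.\ in norm to some $R$. Let $\tilde R$ be a copy of $R$ independent of $(\zeta_n)$, and put $Q_j=\sum_{i<j}\Pi_{0,i}+\tilde R\,\Pi_{0,j}$. Each $Q_j$ has the law of $R$, because
\[
R=\sum_{i<j}\Pi_{0,i}+\Big(\sum_{l\ge j}\Pi_{j,l}\Big)\Pi_{0,j}.
\]
Consider the event that $\|x\|\le J\max_{j<J}\|Q_jx\|$ for all $x\in\B$. It is measurable by separability and increases with $J$. By Lemma \ref{ideal}, applied pathwise, its probability tends to 1. Fix $J$ for which this probability is at least $1/2$. Then $\PP(\|Rx\|\ge\|x\|/J)\ge1/(2J)$ for every $x$. Choose $n_0$ so that $\PP(\|R-R_n\|>1/(2J))\le1/(4J)$ for $n\ge n_0$, and take $c=1/(4J)$. \qed

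\pf{Theorem \ref{nec}}
We may assume $\mu=0$, so that $S_n/\sqrt n$ converges in law to $\gamma$. Let $(\zeta_n')$ be an independent copy of $(\zeta_n)$, with products $\Pi'_{s,n}$.

\step{Step 1: the tail condition.}
Put $\Delta_k=X_k-\rho_k'X_{k-1}-\varepsilon_k'$, and let $\sigma$ be the first $k\ge1$ with $\|\Delta_k\|>t$. Let $n\ge n_0$ and $1\le k\le n$. Exchanging $\zeta_k$ and $\zeta_k'$ preserves the joint law of the two sequences. It leaves $\Delta_l$ unchanged for $l<k$ and changes the sign of $\Delta_k$, so it preserves the event $\{\sigma=k\}$. It turns $S_{2n}$ into
\[
S_{2n}-\sum_{l=k}^{2n}\Pi_{k,l}\Delta_k .
\]
The operator $\sum_{l=k}^{2n}\Pi_{k,l}$ has the law of $R_{2n-k}$ and is independent of $(\Delta_k,\one_{\{\sigma=k\}})$. Lemma \ref{visible} therefore gives $c\,\PP(\sigma=k)\le2\PP(\sigma=k,\ \|S_{2n}\|>ct/2)$. Summing over $k$,
\begin{equation}\label{refl}
\PP\Big(\max_{1\le k\le n}\|\Delta_k\|>t\Big)\le\frac2c\,\PP(\|S_{2n}\|>ct/2).
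\end{equation}

Choose $r\ge1$ and $K'$ so that the events
\[
\Omega_k=\Big\{\|\Pi'_{k-r,k}\|\le\tfrac12,\ \ \sum_{k-r<l\le k}\|\Pi'_{l,k}\|(1+\|\varepsilon_l'\|)\le K'\Big\}
\]
have probability at least $1/2$. These events are independent of $(X_n)$. By the definition of $\Delta_l$,
\[
X_k=\Pi'_{k-r,k}X_{k-r}+\sum_{k-r<l\le k}\Pi'_{l,k}(\varepsilon_l'+\Delta_l).
\]
Let $t\ge4K'$. Suppose that the first index $k\ge0$ with $\|X_k\|>t$ lies in $[r,n]$ and that $\Omega_k$ occurs. Then $t<t/2+K'+K'\max_{1\le l\le n}\|\Delta_l\|$, so this maximum exceeds $t/(4K')$. Together with \eqref{refl}, this gives
\begin{equation}\label{maxX}
\PP\Big(\max_{0\le k\le n}\|X_k\|>t\Big)\le r\PP(\|X_0\|>t)+\frac4c\,\PP\Big(\|S_{2n}\|>\frac{ct}{8K'}\Big).
\end{equation}

Now $Y_j=V_{j-1}-A_jV_j$ and $t_k/k\to-a$ a.s. By \eqref{maxX} and stationarity, for all $s>0$,
\[
\limsup_k\PP\Big(\max_{j\le k}\|Y_j\|>s\sqrt k\Big)\le\pi(s):=C\,\PP(\|\gamma\|\ge s/C).
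\]
The $Y_j$ are i.i.d. Hence $\limsup_kk\PP(\|Y_1\|>s\sqrt k)\le2\pi(s)$ whenever $\pi(s)\le1/2$, and then $\limsup_{t}t^2\PP(\|Y_1\|>t)\le2s^2\pi(s)$. Letting $s\to\infty$, we obtain $Y_1\in\cT$. By \eqref{block} we have $\|X_0\|\le\sum_{j\ge1}2^{1-j}\|Y_j\|$, so \eqref{geo} gives $X_0\in\cT$. In particular $X_0$ is integrable, and the ergodic theorem shows that $\E X_0=0$. Also $\max_{0\le k\le n}\|X_k\|=o_{\PP}(\sqrt n)$.

\step{Step 2: the invariance principle.}
For $k\le l$, let $S^\circ_{k,l}$ be the value that $S_l-S_k$ would have if $X_k$ were replaced by 0. It is a function of $\zeta_{k+1},\dots,\zeta_l$, and
\[
\|S_l-S_k-S^\circ_{k,l}\|\le\Lambda_k\|X_k\|.
\]
So increments over disjoint intervals differ by $O_{\PP}(1)$ from independent vectors. This gives the convergence of the finite-dimensional distributions, as laws on powers of $\B$.

For tightness we use Ottaviani's argument. Choose $L$ with $\PP(\Lambda_0>L)\le1/4$, and $s_0$ with $\sup_l\PP(\|S^\circ_{0,l}\|>s_0\sqrt l)\le1/4$. For $s\ge s_0$ and $k\le n$, the event $\{\Lambda_k\le L,\ \|S^\circ_{k,n}\|\le s\sqrt n\}$ has probability at least $1/2$ and is independent of $(\zeta_i)_{i\le k}$. On this event, $\|S_k\|>3s\sqrt n$ and $\|X_k\|\le s\sqrt n/L$ imply $\|S_n\|>s\sqrt n$. Decomposing according to the first $k$ with $\|S_k\|>3s\sqrt n$, we get
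\begin{equation}\label{ott}
\limsup_n\PP\Big(\max_{k\le n}\|S_k\|>3s\sqrt n\Big)\le2\PP(\|\gamma\|\ge s)=o(s^{-2}),\qquad s\to\infty .
\end{equation}
Divide $[0,1]$ into intervals of length $\delta$, apply \eqref{ott} on each of them by stationarity, and let $\delta\to0$. This shows that the polygonal lines are asymptotically equicontinuous in probability, and the invariance principle follows.

\step{Step 3: the block martingale difference is pregaussian.}
Let $G$, $D_j$ and $M_k$ correspond to $\Phi_j=\Sigma_j$. By \eqref{ott}, stationarity and $t_k/k\to-a$,
\[
\max_{j\le k}\|\Sigma_1+\dots+\Sigma_j\|+\max_{j\le k}\|V_j\|=O_{\PP}(\sqrt k).
\]
Hence $\max_{j\le k}\|M_j\|$ and $\max_{j\le k}\|W_j\|$ are $O_{\PP}(\sqrt k)$. The $W_j$ are i.i.d., so $[W_1]<\infty$. It follows that $[D_1]<\infty$ and
\[
\E\max_{j\le k}\|D_j\|\le\int_0^\infty\min(1,k[D_1]t^{-2})\,dt\le C\sqrt k .
\]

Fix $f\in\B^*$. The following argument is in the spirit of Esseen and Janson \cite{EJ}. Take the martingale with successive increments $f(D_k),\dots,f(D_1)$, and stop it when its absolute value first exceeds $s\sqrt k$. Here $s$ is chosen so that, for every $k$, this happens with probability at most $1/4$. The stopped martingale has $L^1$ norm at most $C\sqrt k$. Burkholder's inequality \cite{Bu} says that the square function of a real martingale exceeds $t$ with probability at most $3/t$ times the $L^1$ norm of the martingale. So there is $C'$ with
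\[
\PP\Big(\sum_{j\le k}f(D_j)^2\le C'k\Big)\ge\frac12\quad\text{for all }k .
\]
By the ergodic theorem, $\E f(D_1)^2<\infty$. We can now apply the CLT for stationary ergodic square integrable martingale differences \cite{Bil}, and Lemma \ref{time} with $|x|=|f(x)|$. They give $\E f(D_1)^2=a\E f(\gamma)^2$. Thus $D_1\in\cP$.

\step{Step 4: $X_0$ is pregaussian.}
By orthogonality, $\E f(\sum_{i\le\nu}\hat D_i)^2=\kappa\E f(D_1)^2$, so $\sum_{i\le\nu}\hat D_i\in\cP$. From \eqref{tree} and \eqref{cob},
\[
H+G(X_0-X_{-m})=D_1-\sum_{i\le\nu}\hat D_i\in\cP .
\]
Adding translates of this relation, we find
\begin{equation}\label{star}
\sum_{s<l\le e}X_l+G(X_e-X_s)\in\cP\qquad\text{whenever $e-s$ is a positive multiple of $m$.}
\end{equation}

For $n\ge1$, let $X^{[n]}$ be the solution of \eqref{rec} in which $\zeta_1,\dots,\zeta_n$ are replaced by $\zeta_1',\dots,\zeta_n'$. It has the same law as $X$. Put $\delta_n=X_n-X^{[n]}_n$. The difference $X_l-X_l^{[n]}$ equals 0 for $l\le0$, equals $\delta_l$ for $1\le l\le n$, and equals $\Pi_{n,l}\delta_n$ for $l\ge n$.

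We show by induction that $\delta_n\in\cP$. Assume that $\delta_l\in\cP$ for $1\le l<n$. Subtract \eqref{star} for $X^{[n]}$ from \eqref{star} for $X$, with $e=n+j$ and $s\le0$. With $T=I+G$, we obtain
\[
\Big(\sum_{i<j}\Pi_{n,n+i}+T\,\Pi_{n,n+j}\Big)\delta_n\in\cP,\qquad j\ge0 .
\]
The operators here and $\Lambda_n$ are independent of $\delta_n$. Multiply by the indicator of $\{\Lambda_n\le L\}$ and condition on $\delta_n$. By (P1), $Q_j\delta_n\in\cP$ for all $j$, where the $Q_j$ are the deterministic operators of Lemma \ref{ideal} with
\[
B_j=\E(\Pi_{n,n+j}\mid\Lambda_n\le L),\qquad B_0=I,\qquad \sum_j\|B_j\|\le L .
\]
That lemma gives $\delta_n=\sum_{j\le J}L_jQ_j\delta_n\in\cP$, which completes the induction.

In particular,
\[
\delta_r=X_r-\Pi'_{0,r}X_0-\sum_{0<l\le r}\Pi'_{l,r}\varepsilon_l'\in\cP .
\]
Multiply by $\one_{\Omega_r}$ and condition on $(\zeta_n)$. Since constants belong to $\cP$, we get $X_r-QX_0\in\cP$, where $Q=\E(\Pi'_{0,r}\mid\Omega_r)$ has norm at most $1/2$. Finally,
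\[
X_0=\sum_{l\ge0}Q^l\big(X_{-lr}-QX_{-(l+1)r}\big)\quad\text{a.s.},
\]
and (P2) gives $X_0\in\cP$. \qed

\medskip
We turn to sufficiency. In a Rosenthal space with exponent $q$, put $\psi_t(Z)=\E\min(\|Z\|^q/t^q,1)$, and use the same notation for scalar variables. Since $\psi_t(Z)=qt^{-q}\int_0^ts^{q-1}\PP(\|Z\|>s)\,ds$ and $q>2$, the function $t^2\psi_t(Z)$ is bounded and tends to 0 at infinity whenever $Z\in\cT$. The next lemma records two routine consequences of \eqref{ros}.

\begin{lemma}\label{FN}
A Rosenthal space contains no isomorphic copy of $c_0$. In such a space, for independent centred $Z_i\in\cP$ and $t>0$,
\[
\PP\Big(\Big\|\sum Z_i\Big\|>t\Big)\le C\Big(t^{-2}g\Big(\sum Z_i\Big)^2+\sum\psi_t(Z_i)\Big),
\]
where $C$ depends only on the constants in \eqref{ros}.
\end{lemma}

\pf{Lemma \ref{FN}}
Take $Z_1,\dots,Z_n$ in $\ell_\infty^N$ with all coordinates independent, equal to $1$ and to $-1$ with probability $p$ each and to 0 otherwise. Let $N=\lceil p^{-n}\rceil$. Then $\|\sum Z_i\|=n$ with probability at least $1-e^{-1}$, while $g(\sum Z_i)^2\le Cnp\log(2N)\to0$ as $p\to0$. If $\B$ contained $c_0$, then \eqref{ros} would give $n^q\le Cn$ for all $n$, which is false.

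For the inequality, put $v=g(\sum Z_i)$, $h=\sum\PP(\|Z_i\|>t)$ and $Z_i'=Z_i\one_{\{\|Z_i\|\le t\}}$. We may assume $v\le t/2$ and $h\le1$. For $\|f\|\le1$, the Cauchy--Schwarz inequality gives
\[
\Big|\sum\E f(Z_i')\Big|=\Big|\sum\E f(Z_i)\one_{\{\|Z_i\|>t\}}\Big|\le v\sqrt h\le t/2 .
\]
By (P1) and \eqref{ros}, $\E\|\sum(Z_i'-\E Z_i')\|^q\le C(v^q+\sum\E\|Z_i'\|^q)$. By Markov's inequality, the probability in question is at most $h+Ct^{-q}(v^q+\sum\E\|Z_i'\|^q)$. Since $v\le t$, this proves the claim. \qed

\medskip
We treat the two cases of Theorem \ref{suf} together. In case (a), let $\cK$ be the space of centred square integrable vectors, and put $|Z|_\cK^2=\E\|Z\|^2$. In case (b), let $\cK$ be the space of centred elements of $\cP\cap\cT$, and put $|Z|_\cK^2=g(Z)^2+[Z]$.

\begin{lemma}\label{sums}
In either case, let $X_0\in\cK$, let $(\Phi_j)$ be affine with $\Phi_1\in\cK$, and put $F_k=\Phi_1+\dots+\Phi_k$. Then $(F_k/\sqrt k)$ is tight and bounded in $L^1$. Moreover, there is $C$ such that $F_N\in\cK$ and $|F_N|_\cK^2\le C\,\E N$ for every integrable nonnegative integer variable $N$ independent of the blocks.
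\end{lemma}

\pf{Lemma \ref{sums}}
\emph{Case (a).} The vectors $w(\beta_1)$ and $Y_1$ are centred and square integrable. By \eqref{block}, $\Phi_j=\sum_{l\ge0}\Phi_{j,l}$ in $L^2$, where
\[
\Phi_{j,0}=w(\beta_j),\qquad \Phi_{j,l}=u(\beta_j)A_{j+1}\cdots A_{j+l-1}Y_{j+l}\quad(l\ge1).
\]
The term $\Phi_{j,l}$ is centred and has $L^2$ norm at most $C2^{-l}$. For fixed $l$, these terms are i.i.d.\ when $j$ runs through a residue class modulo $l+1$. By type 2, the $L^2$ norm of $\sum_{j\le k}\Phi_{j,l}$ is at most $C2^{-l}\sqrt{(l+1)k}$. Hence $\E\|F_k\|^2\le Ck$, which gives the moment assertions. For each $l$, the sequence $k^{-1/2}\sum_{j\le k}\Phi_{j,l}$ is tight by the i.i.d.\ CLT. The total contribution of large $l$ is small in $L^2$, uniformly in $k$. This proves tightness.

\emph{Case (b).} We have $D_1\in\cP$. By \eqref{cob} and orthogonality,
\begin{equation}\label{dom}
\E f(F_k)^2\le2k\E f(D_1)^2+8\E f(GX_0)^2\le k\,\E f(\eta)^2,\qquad f\in\B^*,
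\end{equation}
where $\eta$ is the sum of independent copies of $\sqrt2\,\gamma_{D_1}$ and $\sqrt8\,\gamma_{GX_0}$. We claim that for $Q\in\cL$, $k\ge1$ and $t\ge2$,
\begin{equation}\label{tail}
\PP(\|QF_k\|>t)\le\frac k{t^2}\big(C_0\E\|Q\eta\|^2+\omega_Q(t)\big).
\end{equation}
Here $C_0$ depends only on $\B$, and $\omega_Q$ is a bounded function that does not depend on $k$ and tends to 0 at infinity.

Put $\xi_j=\|w(\beta_j)\|+\|Y_j\|$ and $\xi_j^*=\sum_{i\ge1}2^{-i}\|Y_{j+i}\|$. Since $w(\beta_1)=\Phi_1-u(\beta_1)V_1$ and $Y_1=V_0-A_1V_1$, the i.i.d.\ variables $\xi_j$ belong to $\cT$. By \eqref{geo}, so does $\xi_j^*$.

Let $\ell=\lceil2\log_2t\rceil$. Divide $\{1,\dots,k\}$ into consecutive intervals of length $\ell$, the last of which may be shorter. For such an interval $J=\{s+1,\dots,e\}$, put
\[
\Psi_J=\sum_{j\in J}\Phi_j,\qquad \Psi_J^\circ=\E(\Psi_J\mid\beta_{s+1},\dots,\beta_{e+\ell}).
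\]
For $j\in J$ we have
\[
V_j=\sum_{i=j+1}^{e+\ell}A_{j+1}\cdots A_{i-1}Y_i+A_{j+1}\cdots A_{e+\ell}V_{e+\ell},
\]
and the conditional expectation removes exactly the last term. Therefore
\[
\|\Psi_J-\Psi_J^\circ\|\le C2^{-\ell}\|V_{e+\ell}\|,\qquad
\|\Psi_J^\circ\|\le C\Big(\sum_{j\in J}\xi_j+\xi_e^*\Big).
\]
By the first bound and Markov's inequality, $\sum_J\|Q(\Psi_J-\Psi_J^\circ)\|$ exceeds $t/3$ with probability at most $C_Qkt^{-3}$. Rosenthal's inequality for nonnegative real variables gives
\[
\E\Big(\sum_{j\in J}\min(\xi_j,t)\Big)^q\le C\big(|J|\,\E\min(\xi_1,t)^q+(|J|\,\E\xi_1)^q\big).
\]
With the second bound, this yields
\[
\psi_{t/3}(Q\Psi_J^\circ)\le C_Q|J|\big(\psi_t(\xi_1)+\psi_t(\xi_0^*)+\ell^{q-1}t^{-q}\big).
\]
The last bracket is $o(t^{-2})$ because $q>2$. The vectors $Q\Psi_J^\circ$ attached to the odd-numbered intervals are independent and centred. By \eqref{dom} and (P1), their sum has $g$-norm at most $(k\E\|Q\eta\|^2)^{1/2}$. The same holds for the even-numbered intervals. Applying Lemma \ref{FN} to both sums at level $t/3$ proves \eqref{tail}.

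With $Q=I$, \eqref{tail} gives $[F_k]\le Ck$, and hence $\E\|F_k\|\le C\sqrt k$ and $[F_N]\le C\E N$. Each $F_k$ is centred and belongs to $\cT$. By dominated convergence the same is true of $F_N$. By \eqref{dom} and (P1), $F_N\in\cP$ and $g(F_N)^2\le C\E N$.

It remains to prove tightness. Choose $f_i\in\B^*$ such that the $f_i(\eta)$ form an orthonormal basis of the $L^2$-closure of $\{f(\eta):f\in\B^*\}$. Define finite rank operators by $P_lx=\sum_{i\le l}f_i(x)\E(f_i(\eta)\eta)$. Then $P_l\eta=\E(\eta\mid f_i(\eta),\ i\le l)\to\eta$ in $L^2$. By \eqref{tail} with $Q=I-P_l$, for $\delta>0$,
\[
\limsup_k\PP\big(\|F_k-P_lF_k\|>\delta\sqrt k\big)\le C_0\delta^{-2}\E\|\eta-P_l\eta\|^2\to0,\qquad l\to\infty .
\]
For fixed $l$, the sequence $P_lF_k/\sqrt k$ is bounded in $L^1$ and takes values in a finite-dimensional space. Tightness follows. \qed

\pf{Theorem \ref{suf}}
After centring we have $X_0\in\cK$. The main point is to show that $\Sigma_1\in\cK$.

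\step{Step 1: $U_1V_1\in\cK$.}
This vector is centred and has norm at most $2K\|V_1\|$. So we only have to show that it is pregaussian in case (b).

Say that the first cell of a block has generation 0, and that the cells of generation $d+1$ of $\beta_1$ are the cells of generation $d$ of $\hat\beta_1,\dots,\hat\beta_\nu$. Let $\Sigma_j^{(d)}$ be the sum of the $X_n$ over the cells of $\beta_j$ of generation at most $d$. Then
\[
\Sigma_1^{(0)}=H,\qquad \Sigma_1^{(d+1)}=H+\sum_{i\le\nu}\hat\Sigma_i^{(d)} .
\]
By induction these vectors are integrable and centred. By Lemma \ref{bounds}, each sequence $(\Sigma_j^{(d)})_j$ is affine with $\|u\|_\infty\le2K$, so its operator $G$ has norm at most $4K$.

Suppose that $\Sigma_1^{(d)}\in\cP$, and apply \eqref{cob} to $(\hat\Sigma_i^{(d)})_i$. By orthogonality and the independence of $\nu$,
\[
g(\hat M_\nu)=\sqrt\kappa\,g(\hat D_1)\le\sqrt\kappa\,g(\Sigma_1^{(d)})+8Kg(X_0).
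\]
Both $\hat V_0$ and $\hat V_\nu$ have the law of $X_0$. Hence $\Sigma_1^{(d+1)}\in\cP$ and
\[
g(\Sigma_1^{(d+1)})\le\sqrt\kappa\,g(\Sigma_1^{(d)})+(m+16K)g(X_0).
\]
As $\kappa<1$, these norms are bounded in $d$. The block is finite, so $\Sigma_1^{(d)}\to\Sigma_1$ a.s. By (P3) and Lemma \ref{FN}, $\Sigma_1\in\cP$. Therefore $U_1V_1=\Sigma_1-\E(\Sigma_1\mid\beta_1)\in\cP$.

\step{Step 2: $W_1\in\cK$.}
By \eqref{block} and \eqref{tree},
\[
\Xi(\beta_1):=W_1-\sum_{i\le\nu}\hat W_i=H+\sum_{i\le\nu}\hat U_i\hat V_i-U_1V_1 .
\]
The first expression shows that this vector is a function of $\beta_1$ alone. The second shows that it belongs to $\cK$, by Step 1 and Lemma \ref{sums} applied to the affine sequence $(\hat U_i\hat V_i)$.

Define $\Xi^{(0)}=\Xi$ and $\Xi^{(d+1)}(\beta_1)=\sum_{i\le\nu}\Xi^{(d)}(\hat\beta_i)$. Iterating the relation $W_1=\Xi(\beta_1)+\sum_{i\le\nu}\hat W_i$ gives
\[
W_1=\sum_{d\ge0}\Xi^{(d)}(\beta_1),
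\]
where a.s.\ only finitely many terms are nonzero. By induction, $\Xi^{(d)}(\beta_1)$ has the law of $\sum_{j\le N_d}\Xi(\beta_j)$. Here $N_d$ is independent of the blocks and is the size of generation $d$ in a Galton--Watson process whose offspring law is that of $\nu$. Since $\E N_d=\kappa^d$, Lemma \ref{sums} with $u=0$ gives
\[
\Xi^{(d)}(\beta_1)\in\cK,\qquad |\Xi^{(d)}(\beta_1)|_\cK^2\le C\kappa^d .
\]
Thus $W_1\in\cK$, by the triangle inequality in case (a), and by (P2) and \eqref{geo} in case (b).

\step{Step 3: conclusion.}
We now know that $\Sigma_1=W_1+U_1V_1\in\cK$. Let $D_j$ and $M_k$ correspond to $\Phi_j=\Sigma_j$. By Lemma \ref{sums} and \eqref{cob}, the sequence $M_k/\sqrt k$ is tight and bounded in $L^1$. For each $f\in\B^*$, the martingale CLT \cite{Bil} shows that $f(M_k)/\sqrt k$ converges in law to $N(0,\E f(D_1)^2)$. Hence $M_k/\sqrt k$ converges in law to a centred Gaussian vector with the covariance of $D_1$. Lemma \ref{time} and stationarity give the CLT for $S_n$. The invariance principle follows from Theorem \ref{nec}. \qed

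\pf{Corollary \ref{iff}}
By Theorems \ref{nec} and \ref{suf}(b), the CLT holds if and only if $X_0\in\cP\cap\cT$. This is also the criterion for i.i.d.\ copies of $X_0$. In a Hilbert space, $\cP$ is the space of square integrable vectors. Under the additional assumptions in (i), the terms of $X_0=\sum_{s\le0}\Pi_{s,0}\varepsilon_s$ are orthogonal given the operators, so $\E\|X_0\|^2=\sum_{j\ge0}\E\|\Pi_{0,j}\varepsilon_0\|^2$. In $L^p$, a vector $Z$ is pregaussian if and only if $\int(\E Z(s)^2)^{p/2}ds<\infty$; see \cite[Chapter 9]{LT}. For $p\le2$ this implies $\E\|Z\|^2<\infty$ by Minkowski's inequality, so the tail condition holds automatically. \qed

\medskip
We end with two examples.

\begin{example}\label{ex1}
Let $\B$ be a Hilbert space with orthonormal basis $e_*,e_0,e_1,\dots$. Let $(\xi_n)$ be i.i.d.\ symmetric signs, let $(L_n)$ be an independent i.i.d.\ sequence of positive integers, and let $\phi:\mathbb N\to[0,1]$. Put $\varepsilon_n=\xi_ne_0$ and
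\[
\rho_ne_*=0,\qquad \rho_ne_j=\tfrac12e_{j+1}+2^j\phi(L_n)\one_{\{j<L_n\}}e_*\quad(j\ge0).
\]
Then $\|\rho_n\|\le2^{L_n}$ and $\|\Pi_{n-j,n}\|\le2^{L_n+1-j}$, so (C1) and (C3) hold. The stationary solution is
\[
X_n=\sum_{j\ge0}2^{-j}\xi_{n-j}e_j+\phi(L_n)(\xi_{n-1}+\dots+\xi_{n-L_n})e_*,
\]
and $\E\|X_0\|^2=\frac43+\E\big(L_0\phi(L_0)^2\big)$.

(i) Let $\phi=1$ and $\PP(L_0\ge j)=j^{-2}$. Then (C2) holds and $\E\|X_0\|^2<\infty$, so the invariance principle holds. On the event $\{L_n\ge n\}$ we have $\|\Pi_{0,n}\|\ge2^{L_n-n}$. Hence $\E\|\Pi_{0,n}\|^s=\infty$ for all $n\ge1$ and $s>0$. Moreover $\E\langle\rho_0e_j,e_*\rangle=2^j\PP(L_0>j)$ is unbounded in $j$, so $\E\rho_0$ does not exist as a bounded operator.

(ii) Let $L_0$ have any law with $\E L_0=\infty$, and put $\phi(l)=\big(1+\E L_0\one_{\{L_0\le l\}}\big)^{-1}$. By the Abel--Dini theorem, $\E(L_0\phi(L_0)^2)<\infty$ and $\E(L_0\phi(L_0))=\infty$. Thus $\E\|X_0\|^2<\infty$. Given $(L_k)$, the variable $\langle S_n,e_*\rangle$ is a linear combination of the signs $\xi_i$. For $0\le i\le n-J$, the coefficient of $\xi_i$ is at least
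\[
\sum_{l=1}^J\phi(L_{i+l})\one_{\{L_{i+l}\ge l\}} .
\]
This expression is stationary and ergodic in $i$, and its mean $\E(\phi(L_0)\min(L_0,J))$ tends to infinity with $J$. So the conditional variance of $\langle S_n,e_*\rangle/\sqrt n$ tends to infinity a.s. By the Paley--Zygmund inequality, $S_n/\sqrt n$ is not bounded in probability. Since $S_n$ is symmetric, the CLT fails for every centring.

In this example $\log^+\|\rho_0\|\le L_0$. For any nondecreasing $h\ge0$ with $h(x)=o(x)$, we can choose $L_0$ with $\E L_0=\infty$ and $\E h(L_0)<\infty$. Hence Theorem \ref{suf} becomes false if $\E\log^+\|\rho_0\|<\infty$ is replaced by $\E h(\log^+\|\rho_0\|)<\infty$.
\end{example}

\begin{example}\label{ex2}
Let $\B$ be the space $\ell^1$ over the finite words $v$ in an alphabet of four letters. Put $\varepsilon_n=\xi_ne_\varnothing$ and $\rho_ne_v=\frac12e_{vs_n}$, where the signs $\xi_n$ and the uniformly distributed letters $s_n$ are all independent. Then $\|\rho_n\|=1/2$ and $\|X_0\|=2$, and the innovations are bounded and one-dimensional. For a word $v$ of length $j$ we have $\E X_0(v)^2=16^{-j}$. Hence $\sum_v(\E X_0(v)^2)^{1/2}=\infty$, and $X_0$ is not pregaussian. By Theorem \ref{nec} the CLT fails. So with random coefficients, unlike deterministic ones, even a uniformly contracting process need not inherit the CLT from its innovations.
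\end{example}

\end{document}
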